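# Correct Globally, but How Often? Optimal Rates for Distributed GNN Training with Server Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

When a graph is split across machines and the cut-edges are dropped, each machine trains a graph neural network (GNN) on the wrong objective. Ramezani et al. (2022) showed that gradient steps on a server holding the whole graph restore the rate $O(1/\sqrt{PT})$ for $P$ machines and $T$ steps. Their theorem does not bound the number of server steps in terms of the problem parameters. We determine the minimax error of this model up to absolute constants, for all budgets of local steps, server steps and communication rounds. An explicit schedule attains $O(1/\sqrt{PT})$ in $O(\sqrt{PT})$ rounds. If the sampling bias is small and the local and global curvatures differ by at most $\delta$, it uses $O(\delta T+\sqrt{T/P})$ server steps. Our matching lower bound covers all randomized algorithms and loses no logarithmic factor. Under the original assumptions, it also identifies the residual error with its sharp constant. The same construction gives the minimax rate of nonconvex federated optimization with bounded variance and bounded heterogeneity.

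## 1 Introduction

GNNs compute the representation of a node from its neighborhood, so a graph cannot be divided among machines as freely as a set of images. One must either send features across the cut-edges, which is expensive, or ignore those edges, which biases the gradients.

*Learn Locally, Correct Globally* (LLCG; Ramezani et al., 2022) ignores the cut-edges and lets a server repair the model after each averaging step. Without this repair, the error bound of Ramezani et al. contains a residual $O(\kappa^2+\sigma_{\rm bias}^2)$, where $\kappa$ is the local-global gradient discrepancy and $\sigma_{\rm bias}$ is the bias of neighbor sampling. Their main theorem removes the residual when the server takes enough steps. However, a server with an unlimited budget could train the model alone. The value of correction therefore depends on how much server work it needs.

In this paper, we determine that amount.

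- **An explicit guarantee (Theorem 1).** We bound the error for every budget of server steps. The rate $O(1/\sqrt{PT})$ needs $O(\sqrt{PT})$ rounds, compared with order $(PT)^{3/4}$ in the analysis of LLCG.
- **Optimality (Theorem 2).** No randomized algorithm improves this bound by more than a constant factor, in any parameter regime.
- **The sharp residual (Theorem 3).** Under the assumptions of LLCG, the error stays at essentially $(\kappa+\sigma_{\rm bias})^2$ until the server does a constant fraction of the work it would need to reach that error alone.
- **Federated optimization (Theorem 4).** When the objective is the average of the local objectives and the server has no data, heterogeneity costs $\Theta(\min\{\kappa^2,\delta\Delta/R\})$. Here $R$ is the number of rounds and $\Delta$ is the initial gap.

**Related works.** The closest results fall into two groups.

(1) *Correction methods.* FedGCN (Yao et al., 2023) communicates neighborhood information, and FedCLG (Bian et al., 2023) corrects client updates with server gradients. Control variates under curvature similarity are used in DANE (Shamir et al., 2014) and SCAFFOLD (Karimireddy et al., 2020), for which Tovmasyan et al. (2026) give sharp rates. Chayti and Karimireddy (2024) show that a similar auxiliary function replaces the smoothness constant by $\delta$ in the leading terms of the number of expensive gradient calls. Our algorithm is a mini-batch form of their bias correction, and we claim no novelty for its update rule. The other ingredients of our upper bound are the analyses of SGD (Ghadimi and Lan, 2013) and biased SGD (Ajalloeian and Stich, 2020).

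(2) *Lower bounds.* Carmon et al. (2020) and Arjevani et al. (2023) treat one unbiased oracle, and Shyam and Bullins (2026) treat one biased oracle. These bounds do not limit what many cheap biased calls can add to a few unbiased ones. For identical machines, Woodworth et al. (2021) show in the convex case that the better of a single-machine method and a mini-batch method is optimal up to logarithms. Tyurin (2026) obtains nonconvex bounds, also up to logarithms, in a related bandwidth model. For heterogeneous nonconvex problems, the lower bound of Patel et al. (2022) for zero-respecting algorithms has the heterogeneity term $\min\{\kappa^2,\delta\Delta\}/R$. Theorem 4 raises this term by a factor of up to $R$.

Our lower bounds, which are the main contribution, use a new hard function. We combine it with random rotations (Woodworth and Srebro, 2016; Carmon et al., 2020), Bernoulli masking (Arjevani et al., 2023) and alternating ownership of links (Arjevani and Shamir, 2015). Chains in which a constant fraction of one block must be found before the next becomes visible also appear in Kornowski (2026), for nonsmooth problems.

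## 2 Background and problem formulation

**Global and local objectives.** Let $\mathcal L(\theta)$, $\theta\in\mathbb R^d$, be the training loss of the GNN on the whole graph. Let $\mathcal L_p(\theta)$ be the loss on the subgraph of machine $p\in[P]$, without cut-edges. A *local call* on machine $p$ returns a stochastic gradient of $\mathcal L_p$, possibly biased by neighbor sampling. A *server call* returns an unbiased stochastic gradient of $\mathcal L$. As in the analysis of LLCG, the network enters only through the assumptions of Section 4.1.

**Distributed training with server correction.** Fix integer budgets $T\ge R\ge1$ and $N\ge0$. An algorithm runs for at most $R$ rounds. Round $r$ has two phases.

1. The server makes any number of sequential calls.
2. Each machine makes at most $K_r$ sequential calls. It sees its own answers and everything from earlier phases.

After a final server phase, the algorithm outputs $\hat\theta$. We require $\sum_rK_r\le T$ and at most $N$ server calls in total. Query points, phase lengths and the output may be adaptive and randomized. Messages may have any size. LLCG is one such algorithm.

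**Limitations.** Theorem 2 of Ramezani et al. (2022) uses $K_r=K\rho^r$. Its number of corrections per round scales like $(\kappa^2+\sigma_{\rm bias}^2)K_r$ divided by a squared gradient norm along the run. This number is not known in advance, and it grows as the gradient shrinks. The theorem also requires $\sum_rK_r^2\le RT^{1/2}/(32L^2P^{3/2})$. By Cauchy–Schwarz, this forces $R=\Omega(L(PT)^{3/4})$ whenever a constant fraction of the steps are local.

## 3 Proposed algorithm: local training with a corrected gradient

The server estimates the error of the local gradient, and that estimate is reused for many steps.

> **Algorithm 1.** Input: integers $S,K,B$, learning rate $\eta$, local estimator $\hat g$. Set $\theta=0$.
>
> For each of $S$ epochs:
> 1. Set $z=\theta$. The server averages $B$ calls at $z$ and sends the result $y$.
> 2. Let $\bar g$ be the average of $K$ evaluations of $\hat g(z)$.
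> 3. Repeat $K$ times, with fresh samples: $\theta\leftarrow\theta-\eta\,(\hat g(\theta)+y-\bar g)$.
>
> Output a uniformly random one of the $SK$ points from which a step was taken.

### 3.1 Local training

Let $\sigma_{\rm var}^2$ bound the variance of a local call. We use one of two estimators. Each can be evaluated $M$ times within the budget and has variance at most $\tau^2$.

- *Single mode.* The estimator is one call on machine 1. Then $M=T$, $\tau^2=\sigma_{\rm var}^2$, and an epoch takes one round.
- *Pooled mode.* The estimator averages $\lfloor T/R\rfloor$ calls from every machine. Then $M=R$, $\tau^2=\sigma_{\rm var}^2/(P\lfloor T/R\rfloor)$, and an evaluation takes one round.

### 3.2 Global server correction

The correction $y-\bar g$ becomes stale as $\theta$ moves away from $z$. More epochs reduce this staleness but leave fewer samples for each correction. With the constants defined in Section 4.1, we balance the two effects by setting

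$$
\nu=\frac{\sigma_s^2}{N}+\frac{\tau^2}{M},\qquad
S=\min\Big\{R,\,N,\,\Big\lfloor\frac M2\Big\rfloor,\,\Big\lceil\sqrt{\delta\Delta/\nu}\Big\rceil\Big\},
$$

$$
K=\Big\lfloor\frac M{2S}\Big\rfloor,\qquad B=\Big\lfloor\frac NS\Big\rfloor,\qquad
\eta=\min\Big\{\frac1{2L},\frac1{4\delta K},\sqrt{\frac{\Delta}{L\tau^2SK}}\Big\}. \tag{1}
$$

Throughout, a fraction with zero denominator is $+\infty$. These choices respect all three budgets in both modes.

## 4 Theoretical analysis

We state the assumptions (Section 4.1), the upper bound (Section 4.2), the lower bounds (Section 4.3) and the consequence for federated optimization (Section 4.4).

### 4.1 Notations and assumptions

A function is $L$-smooth if its gradient is $L$-Lipschitz. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

**Assumption 1.** The functions $\mathcal L$ and $\mathcal L_p$ are $L$-smooth, and $\mathcal L(0)-\inf\mathcal L\le\Delta$. For all $p$ and $\theta$, $\|\nabla\mathcal L_p(\theta)-\nabla\mathcal L(\theta)\|\le\kappa$. Each difference $\mathcal L_p-\mathcal L$ is $\delta$-smooth, where $0<\delta\le2L$.

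**Assumption 2.** Each call uses a fresh independent sample. A local call at $\theta$ has variance at most $\sigma_{\rm var}^2$, and its mean is within $\sigma_{\rm bias}$ of $\nabla\mathcal L_p(\theta)$. A server call has mean $\nabla\mathcal L(\theta)$ and variance at most $\sigma_s^2$.

The condition on $\delta$ holds automatically for $\delta=2L$. That case gives the assumptions used in the proofs of Ramezani et al. One of their correction steps is one server call with $\sigma_s^2=\sigma_{\rm global}^2/P$.

The *error* of an algorithm is $\mathbb E\|\nabla\mathcal L(\hat\theta)\|^2$, and the minimax error is

$$
\mathcal E=\sup_d\ \inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbb E\|\nabla\mathcal L(\hat\theta)\|^2 .
$$

Define

$$
\mathsf{Srv}(\lambda)=\frac{\lambda\Delta}N+\sqrt{\frac{\lambda\Delta\sigma_s^2}N},\qquad
\mathsf{Cor}=\frac{\delta\Delta}R+\mathsf{Srv}(\delta)+\frac{\sigma_s^2}N,
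$$

$$
\mathsf{Loc}=\min\Bigg\{\frac{L\Delta}T+\sqrt{\frac{L\Delta\sigma_{\rm var}^2}T},\ \ \frac{L\Delta}R+\sqrt{\frac{L\Delta\sigma_{\rm var}^2}{PT}}\Bigg\},
$$

and

$$
\Phi=\min\Big\{L\Delta,\ \ \mathsf{Srv}(L),\ \ \sigma_{\rm bias}^2+\mathsf{Loc}+\min\{\kappa^2,\mathsf{Cor}\}\Big\}. \tag{2}
$$

We use single mode if the first entry of $\mathsf{Loc}$ is the smaller one, and pooled mode otherwise.

### 4.2 Convergence with a limited server budget

**Theorem 1 (Upper bound).** *Suppose Assumptions 1 and 2 hold.*

*(a) SGD with the estimator $\hat g$ and no correction has error at most $(\kappa+\sigma_{\rm bias})^2+O(\mathsf{Loc})$.*

*(b) If $N\ge1$ and $\mathsf{Loc}<L\Delta$, Algorithm 1 with parameters (1) has error $O(\sigma_{\rm bias}^2+\mathsf{Loc}+\mathsf{Cor})$.*

*(c) The best of these two methods, server-only SGD and the output $0$ gives $\mathcal E\lesssim\Phi$.*

The bound in (b) does not involve $\kappa$, and the schedule does not depend on the trajectory.

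### 4.3 Optimality and the irreducible error

**Theorem 2 (Minimax rate).** *For all values of the parameters and budgets, $\mathcal E\gtrsim\Phi$. Hence $\mathcal E\asymp\Phi$.*

In particular, we can read off the cost of the rate in the LLCG theorem.

**Corollary 1.** *Let $L=\Delta=\sigma_{\rm var}=1$, $\sigma_s^2=1/P$ and $T\ge P$, and let $\varepsilon^2=1/\sqrt{PT}\to0$. The number of server calls that is necessary and sufficient for error $O(\varepsilon^2)$ is as follows.*

| Regime | Server calls |
|---|---|
| $\kappa+\sigma_{\rm bias}=O(\varepsilon)$ | $0$ |
| $\sigma_{\rm bias}=O(\varepsilon)$ and $\kappa/\varepsilon\to\infty$ | $\Theta(\delta T+\sqrt{T/P})$ |
| $\sigma_{\rm bias}/\varepsilon\to\infty$ | $\Theta(T)$ |

*In each case $R=\lceil\sqrt{PT}\rceil$ rounds suffice. If $P\to\infty$ and $N=o(T)$, then $\Omega(\sqrt{PT})$ rounds are necessary.*

*Proof.* Apply Theorem 2. The condition $\mathsf{Srv}(1)=O(\varepsilon^2)$ is equivalent to $N=\Omega(T)$. The condition $\mathsf{Srv}(\delta)+\sigma_s^2/N=O(\varepsilon^2)$ is equivalent to $N=\Omega(\delta T+\sqrt{T/P})$, and $\delta T+\sqrt{T/P}\le 3T$. Taking $R=\lceil\sqrt{PT}\rceil$ gives $\mathsf{Loc}+\delta/R=O(\varepsilon^2)$. Conversely, when $P\to\infty$, the condition $\mathsf{Loc}=O(\varepsilon^2)$ requires $R=\Omega(\sqrt{PT})$. ∎

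Under the original assumptions ($\delta=2L$) and with fixed $\kappa>0$, every method with this rate therefore needs $\Omega(T)$ server steps. The next theorem describes what happens with a smaller budget.

**Theorem 3 (Sharp residual).** *There is an absolute constant $c>0$ with the following property. Let $\delta=2L$ and $b=\kappa+\sigma_{\rm bias}>0$. If $b^2\le c\min\{L\Delta,\mathsf{Srv}(L)\}$, then for all $P,T,R$,*

$$
\big(1-e^{-cL\Delta/b^2}\big)\,b^2\ \le\ \mathcal E\ \le\ b^2+O(\mathsf{Loc}).
$$

In Ramezani et al. (2022), the residual is a term in an upper bound for one algorithm. Theorem 3 shows that it is a barrier for every algorithm, even one allowed a small constant times $L\Delta b^{-2}(1+\sigma_s^2b^{-2})$ corrections.

The hard function starts from a landscape whose stationary points are the vertices of a box. At every vertex except one, a small bump adds a slope along the first unused edge direction. The local machines lack some of these bumps. The missing bumps have disjoint supports, so the gradient discrepancy does not grow with their number. Yet the local machines are stopped at each of them.

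### 4.4 Distributed training without server data

**Theorem 4 (Federated optimization).** *Let $N=0$, $\sigma_{\rm bias}=0$ and $P,R\ge2$. Over instances that also satisfy $\mathcal L=\frac1P\sum_p\mathcal L_p$, the minimax error is of order*

$$
\min\Big\{L\Delta,\ \mathsf{Loc}+\min\Big\{\kappa^2,\frac{\delta\Delta}R\Big\}\Big\}.
$$

*The lower bound of order $\min\{\kappa^2,\delta\Delta/R\}$ holds even with exact local gradients.*

## 5 Concluding remarks

We have determined the worst-case trade-off between local computation, communication and server correction. Below the residual error, local machines reduce the order of the server's work only when their sampling bias is small and their curvature is close to the global curvature.

These results concern the oracle model in which LLCG was analyzed, and we report no experiments. The hard instances are high-dimensional smooth functions, and we do not claim that they arise from a particular GNN architecture. Further structure, such as smooth sample losses that can be evaluated at several points, may allow faster rates.

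## References

- A. Ajalloeian and S. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.
- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.
- Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.
- J. Bian et al. Accelerating hybrid federated learning convergence under partial participation. arXiv:2304.05397, 2023.
- Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.
- E. M. Chayti and S. P. Karimireddy. Optimization with access to auxiliary information. *TMLR*, 2024.
- S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 2013.
- S. P. Karimireddy et al. SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*, 2020.
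- G. Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780, 2026.
- K. K. Patel, L. Wang, B. Woodworth, B. Bullins and N. Srebro. Towards optimal communication complexity in distributed non-convex optimization. *NeurIPS*, 2022.
- M. Ramezani, W. Cong, M. Mahdavi, M. Kandemir and A. Sivasubramaniam. Learn locally, correct globally: A distributed algorithm for training graph neural networks. *ICLR*, 2022.
- O. Shamir, N. Srebro and T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*, 2014.
- A. Shyam and B. Bullins. On the limits of biased derivative information for nonconvex stochastic optimization. arXiv:2606.19553, 2026.
- Z. Tovmasyan, S. Hanzely, E. Shulgin, P. Richtárik and S. Stich. SCAFFOLD under Hessian similarity: Sharp convergence rates. arXiv:2610.35663, 2026.
- A. Tyurin. Optimality in decentralized optimization under bandwidth constraints. arXiv:2603.20735, 2026.
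- B. Woodworth, B. Bullins, O. Shamir and N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. *COLT*, 2021.
- B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
- Y. Yao et al. FedGCN: Convergence-communication tradeoffs in federated training of graph convolutional networks. *NeurIPS*, 2023.

# Appendix

## A Proof of Theorem 1

### A.1 Useful lemmas

The first lemma is the usual descent inequality for biased directions.

**Lemma 1.** *Let $\theta^0=0$ and $\theta^{t+1}=\theta^t-\eta g^t$, with $\eta\le1/(2L)$. Suppose that, given the past, $g^t$ has mean $d^t$ and variance at most $\tau^2$. Put $e^t=d^t-\nabla\mathcal L(\theta^t)$. Then*

$$
\frac1n\sum_{t<n}\mathbb E\|\nabla\mathcal L(\theta^t)\|^2\le\frac{2\Delta}{\eta n}+L\eta\tau^2+\frac1n\sum_{t<n}\mathbb E\Big[\|e^t\|^2-\tfrac12\|d^t\|^2\Big].
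$$

The second lemma bounds the error of a stale correction.

**Lemma 2.** *In Algorithm 1 with $\eta\le1/(4\delta K)$, the sums over the $K$ steps of any epoch satisfy*

$$
\sum_t\mathbb E\|e^t\|^2\le\frac38\sum_t\mathbb E\|d^t\|^2+K\Big(12\sigma_{\rm bias}^2+\frac{3\sigma_s^2}B\Big)+4\tau^2 .
$$

### A.2 Main proof of Theorem 1

Since $\lfloor T/R\rfloor\ge T/(2R)$, the chosen mode satisfies

$$
L\Delta/M+\sqrt{L\Delta\tau^2/M}\le\sqrt2\,\mathsf{Loc}. \tag{3}
$$

(a) Take $M$ steps with $\eta=\min\{1/(2L),\sqrt{\Delta/(L\tau^2M)}\}$ and output a uniformly random one of $\theta^0,\dots,\theta^{M-1}$. Here $\|e^t\|\le\kappa+\sigma_{\rm bias}$, so Lemma 1 and (3) give the claim.

(b) The condition $\mathsf{Loc}<L\Delta$ gives $M\ge2$, so $S,K,B\ge1$. By Lemmas 1 and 2, the error is at most

$$
\frac{2\Delta}{\eta SK}+L\eta\tau^2+12\sigma_{\rm bias}^2+\frac{3\sigma_s^2}B+\frac{4\tau^2}K
\ \lesssim\ \mathsf{Loc}+\sigma_{\rm bias}^2+\frac{\delta\Delta}S+S\nu .
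$$

Here we used $SK\ge M/4$, $B\ge N/(2S)$ and (3). The choice of $S$ gives

$$
\frac{\delta\Delta}S+S\nu\ \lesssim\ \frac{\delta\Delta}R+\frac{\delta\Delta}N+\frac{\delta\Delta}M+\sqrt{\delta\Delta\nu}+\nu
\ \lesssim\ \mathsf{Cor}+\mathsf{Loc}+\frac{\tau^2}M,
$$

where the last step uses $\delta\le2L$. Finally, (3) gives $\tau^2/M\le2\,\mathsf{Loc}^2/(L\Delta)\le2\,\mathsf{Loc}$.

(c) The argument for (a), with $(N,\sigma_s)$ in place of $(M,\tau)$ and $e^t=0$, shows that server-only SGD has error $O(\mathsf{Srv}(L))$. Smoothness gives $\|\nabla\mathcal L(0)\|^2\le2L\Delta$, which also covers the case $\mathsf{Loc}\ge L\Delta$. If $N=0$, then $\mathsf{Cor}=\infty$ and (b) is not needed. ∎

### A.3 Proof of Lemma 1

By smoothness, conditionally on the past,

$$
\mathbb E\,\mathcal L(\theta^{t+1})\le\mathcal L(\theta^t)-\eta\langle\nabla\mathcal L(\theta^t),d^t\rangle+\tfrac{L\eta^2}2\big(\|d^t\|^2+\tau^2\big).
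$$

Substitute $2\langle\nabla\mathcal L(\theta^t),d^t\rangle=\|\nabla\mathcal L(\theta^t)\|^2+\|d^t\|^2-\|e^t\|^2$. Then use $L\eta\le1/2$, take expectations and sum over $t$. ∎

### A.4 Proof of Lemma 2

Write $\mathbb E\hat g(\theta)=\nabla\mathcal L(\theta)+\nabla\varphi(\theta)+\beta(\theta)$. Depending on the mode, $\varphi$ is $\mathcal L_1-\mathcal L$ or $\frac1P\sum_p\mathcal L_p-\mathcal L$. In both cases $\varphi$ is $\delta$-smooth and $\|\beta\|\le\sigma_{\rm bias}$.

We have $y-\bar g=-\nabla\varphi(z)-\beta(z)+\zeta$, where $\mathbb E\|\zeta\|^2\le\sigma_s^2/B+\tau^2/K$. Thus

$$
e^t=[\nabla\varphi(\theta^t)-\nabla\varphi(z)]+[\beta(\theta^t)-\beta(z)]+\zeta,
$$

and

$$
\mathbb E\|e^t\|^2\le3\delta^2\,\mathbb E\|\theta^t-z\|^2+12\sigma_{\rm bias}^2+3\sigma_s^2/B+3\tau^2/K .
$$

The vectors $g^t-d^t$ are martingale differences. Hence, with $i$ ranging over the epoch,

$$
\mathbb E\|\theta^t-z\|^2\le2\eta^2K\Big(\sum_i\mathbb E\|d^i\|^2+\tau^2\Big).
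$$

Sum over $t$ and use $6\delta^2\eta^2K^2\le3/8$. ∎

## B Proof of Theorems 2 and 3

We define the hard instance in Section B.1 and state its properties in Section B.2. The theorems follow in Section B.3, and the remaining sections prove the lemmas.

### B.1 The hard instance

**Links.** Fix integers $n,m,k\ge1$ and a real number $w\ge1$. Each *link* $j\in[n]$ has a length $\ell_j\in\{1,w\}$. It is *short* if $\ell_j=1$ and *long* otherwise. Fix a set $\mathcal C$ of short links, called *cut links*, such that

$$
\ell_{j-1}=w\quad\text{for every }j\in\mathcal C\text{ with }j\ge2. \tag{4}
$$

Put $\Lambda=\sum_j\ell_j$. For $\gamma\in(0,1/2]$, let $\alpha=\gamma/(300\Lambda^2)$.

Let $U$ be a uniformly random $d\times nm$ matrix with orthonormal columns $U_{j,i}$, where $j\in[n]$ and $i\in[m]$. The columns with first index $j$ form *block* $j$. Set

$$
u_j=m^{-1/2}\sum_iU_{j,i},\qquad s_j=s_j(x)=\langle u_j,x\rangle .
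$$

A *vertex* is a point $v=\sum_{j\in A}\ell_ju_j$ with $A\subseteq[n]$. We say that $v$ *uses* the links in $A$. Let $V$ be the set of vertices, and put $v_j=\sum_{i\le j}\ell_iu_i$, with $v_0=0$. For $v\ne v_n$, let $j(v)$ be the first link that $v$ does not use.

**Base function.** Let $\psi_j(s)=0$ for $s\le0$, and $\psi_j(s)=\min\{2s,\,s+\frac12,\,\ell_j\}$ for $s\ge0$. This function is 2-Lipschitz, takes values in $[0,\ell_j]$, and satisfies

$$
s-\psi_j(s)=\begin{cases}s,&s\le0,\\-\min\{s,\tfrac12,\ell_j-s\},&0\le s\le\ell_j,\\ s-\ell_j,&s\ge\ell_j.\end{cases} \tag{5}
$$

With $\Psi_j(s)=\int_0^s\psi_j$ and $\vartheta(x)=\alpha\sqrt{1+\|x\|^2}$, define

$$
\Gamma(x)=\tfrac12\|x\|^2-\sum_j\Psi_j(s_j-\vartheta(x)).
$$

Its gradient is

$$
\nabla\Gamma(x)=x-\sum_j\psi_j(s_j-\vartheta(x))\,\big(u_j-\nabla\vartheta(x)\big). \tag{6}
$$

The threshold $\vartheta$ prevents queries of very large norm from exposing unknown directions.

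**Bumps.** Fix a smooth nonincreasing function $\chi$ with $\chi=1$ on $[0,\frac18]$, $\chi=0$ on $[\frac12,\infty)$ and $|r\chi'(r)|\le1$. It exists because $\int_{1/8}^{1/2}dr/r>1$. Let $h_j(y)=\chi(\|y\|)\langle u_j,y\rangle$. With $r=\|y\|$,

$$
\nabla h_j(y)=\chi(r)u_j+\chi'(r)\frac{\langle u_j,y\rangle}r\,y. \tag{7}
$$

This is the image of $u_j$ under a symmetric matrix with eigenvalues $\chi(r)$ and $\chi(r)+r\chi'(r)$. Both lie in $[-1,1]$, so $\|\nabla h_j\|\le1$. Also, $\nabla h_j=u_j$ for $r\le\frac18$, and the coefficient of $y$ in (7) is at most 8 in absolute value. The Hessian of $h_j$ is bounded in operator norm by an absolute constant.

Let $V^\circ=V\setminus(\{v_n\}\cup\{v_{j-1}:j\in\mathcal C\})$, and define

$$
D(x)=2\sum_{v\in V^\circ}h_{j(v)}(x-v),\qquad H(x)=\sum_{j\in\mathcal C}w\,h_j\Big(\frac{x-v_{j-1}}w\Big),
$$

$$
G=32\,\Gamma-D,\qquad F=G-H .
$$

The server will see $F$, and the local machines will see $G$.

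**Oracles.** Collecting terms in (6) and (7) writes each of $\nabla F(x)$ and $\nabla G(x)$ in the form

$$
a_0x+\sum_{j=1}^na_ju_j. \tag{8}
$$

The coefficients are known functions of $\|x\|$ and $U^\top x$. Let $J$ be the largest $j\ge1$ with $a_j\ne0$. If there is no such index, or if link $J$ is long, the oracle returns (8) exactly. Otherwise:

- The server returns (8) for $F$, with $u_J$ replaced by $kZu_J$, where $Z\sim\mathrm{Bernoulli}(1/k)$.
- A local machine returns (8) for $G$, with $u_J$ replaced by $\sqrt m\,U_{J,I}$, where $I$ is uniform on $[m]$.

The means are $\nabla F(x)$ and $\nabla G(x)$. In the noisy case, the variances are $a_J^2(k-1)$ and $a_J^2(m-1)$. We draw a seed $Z$ or $I$ in advance for every possible call. Let $Y$ be the sum of the $N$ server seeds.

**Progress.** We attach to a run a *state* $(q,E)$, where $0\le q\le n$, $E\subseteq[m]$ and $|E|<m/2$. It starts at $(0,\emptyset)$. The *open* columns are those in blocks $1,\dots,q$, together with $U_{q+1,i}$ for $i\in E$. All other columns are *hidden*. To *advance* is to move to $(q+1,\emptyset)$.

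While $q<n$, each call updates the state as follows, regardless of its query point.

- A server call advances if link $q+1$ is long or if $Z=1$.
- A local call does nothing if link $q+1$ is cut, and advances if that link is long. Otherwise it adds $I$ to $E$, and advances if now $|E|\ge m/2$.

During a local phase, each machine updates its own copy of the state. At the end of the phase, we take the largest level $q^*$ and the union of the sets $E$ of the machines at that level. We advance if this union has at least $m/2$ elements. Every column opened by any machine remains open after this merge. Note that $E=\emptyset$ whenever link $q+1$ is cut.

### B.2 Useful lemmas

The first lemma collects the analytic properties of the construction.

**Lemma 3.** *There is an absolute constant $C_0$ such that the following hold.*

*(i) $F+tH$ is $C_0$-smooth for every $t\in[0,1]$. The function $H$, and any sum of a subset of its terms, is 1-Lipschitz and $(C_0/w)$-smooth.*

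*(ii) $F(0)-\inf F\le25\Lambda$.*

*(iii) If $\|x-v_n\|>1/8$, then $\|\nabla F(x)\|\ge1-\gamma$.*

*(iv) For both $F$ and $G$, the coefficient in (8) of any short link satisfies $|a_j|\le56$.*

The next lemma is a form of the random rotation argument in which all inner products are disclosed.

**Lemma 4.** *Consider a deterministic adaptive procedure that may request columns of $U$, and may submit at most $Q$ probes $x$, receiving $U^\top x$ for each. Let $d>nm+Q$. With probability at least $1-\frac{4nmQ}{\alpha^2(d-nm-Q)}$, every probe satisfies*

$$
\|U_{\rm hid}^\top x\|\le\alpha\|x\|, \tag{9}
$$

*where $U_{\rm hid}$ consists of the columns not requested before that probe.*

It implies that an algorithm cannot get ahead of its state.

**Lemma 5.** *For $d$ sufficiently large and any algorithm with output $\hat x$, the probability that the final level is below $n$ and $\|\nabla F(\hat x)\|<1-\gamma$ is at most $\gamma$.*

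The last lemma bounds the final level for every realization of the seeds. In particular, no local machine can advance quickly by luck, which is why no factor $\log P$ appears.

**Lemma 6.** *The final level $q$ satisfies the following bounds.*

*(a) If all links are cut, then $q\le Y$.*

*(b) If all links are short and none is cut, then $q\le Y+\min\{2PT/m,\ 2T/m+R\}$.*

*(c) Suppose that $w\ge2$ is an integer dividing $n$, the cut links are the multiples of $w$, and only their predecessors are long. Then $q\le Y+n/w+Rw$.*

### B.3 Main proof of Theorems 2 and 3

**Scaling.** Given $\varepsilon>0$, $0<\mu\le L$ and $t\in[0,1]$, put $x=\mu\theta/(C_0\varepsilon)$ and

$$
\mathcal L(\theta)=\frac{C_0\varepsilon^2}\mu F(x),\qquad\mathcal L_p(\theta)=\frac{C_0\varepsilon^2}\mu(F+tH)(x).
$$

Multiply the oracle answers by $\varepsilon$, and take

$$
m=1+\Big\lfloor\frac{\sigma_{\rm var}^2}{(56\varepsilon)^2}\Big\rfloor,\qquad k=1+\Big\lfloor\frac{\sigma_s^2}{(56\varepsilon)^2}\Big\rfloor .
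$$

Then $\nabla\mathcal L(\theta)=\varepsilon\nabla F(x)$. The local gradient differs from it by $t\varepsilon\nabla H(x)$, and the local oracle has bias $(1-t)\varepsilon\nabla H(x)$. By Lemma 3, Assumptions 1 and 2 hold provided that

$$
25C_0\Lambda\varepsilon^2\le\mu\Delta \tag{10}
$$

and, if $\mathcal C\ne\emptyset$,

$$
t\varepsilon\le\kappa,\qquad(1-t)\varepsilon\le\sigma_{\rm bias},\qquad t\mu/w\le\delta. \tag{11}
$$

Suppose in addition that

$$
N/k\le n/16,\qquad\text{and the final level always satisfies } q\le Y+n/2. \tag{12}
$$

Markov's inequality for $e^Y$ gives

$$
\Pr(Y\ge n/4)\le e^{-n/4+(e-1)N/k}\le e^{-n/8}.
$$

Outside this event, $q<n$. By Lemma 5, the error of any algorithm, averaged over $U$, is at least $(1-e^{-n/8}-\gamma)(1-\gamma)^2\varepsilon^2$. Some fixed $U$ gives at least this error. Letting $\gamma\to0$, we conclude that (10)–(12) imply

$$
\mathcal E\ge(1-e^{-n/8})\,\varepsilon^2\ge\varepsilon^2/9. \tag{13}
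$$

**Reduction to five cases.** Let $A=\min\{L\Delta,\mathsf{Srv}(L)\}$. Then $\Phi\le\sum_{i=1}^5\min\{A,X_i\}$, where

$$
X_1=\sigma_{\rm bias}^2,\qquad X_2=\mathsf{Loc},\qquad X_3=\min\{\kappa^2,\sigma_s^2/N\},
$$

$$
X_4=\min\{\kappa^2,\mathsf{Srv}(\delta)\},\qquad X_5=\min\{\kappa^2,\delta\Delta/R\}.
$$

For each $i$ with $X_i>0$, we set $\varepsilon^2=c\min\{A,X_i\}$ and construct an instance satisfying (10)–(12). Here $c\le1$ is a sufficiently small absolute constant. The constants hidden by $\lesssim$ below do not depend on $c$.

We will use the implication

$$
\varepsilon^2\le c\,\mathsf{Srv}(\lambda)\quad\Longrightarrow\quad N/k\lesssim c\,\lambda\Delta/\varepsilon^2. \tag{14}
$$

Indeed, the hypothesis gives either $N\le2c\lambda\Delta/\varepsilon^2$ or $N\le4c^2\lambda\Delta\sigma_s^2/\varepsilon^4$, and we have $k\ge\max\{1,\sigma_s^2/(56\varepsilon)^2\}$.

Put $n_0=L\Delta/(25C_0\varepsilon^2)$. Since $\varepsilon^2\le cA$, for small $c$ we have

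$$
n_0\ge1,\qquad N/k\le n_0/64 .
$$

Thus, when $\mu=L$, condition (10) reads $\Lambda\le n_0$. The first part of (12) holds whenever $n\ge n_0/4$.

**Case 1: sampling bias.** Take $\mu=L$, $w=1$, $n=\lfloor n_0\rfloor$ and $t=0$, with all links cut. Condition (11) holds because $\varepsilon\le\sigma_{\rm bias}$. Lemma 6(a) gives (12).

**Case 2: local budgets.** Take the same parameters, with no cut links. Apply the argument for (14) to each entry of $\mathsf{Loc}$. The first entry gives $T/m\lesssim cn_0$. The second gives $R\lesssim cn_0$ or $PT/m\lesssim cn_0$. For small $c$, the minimum in Lemma 6(b) is therefore at most $n/2$.

**Case 3: estimating one correction.** Here $\varepsilon\le\kappa$ and $N\le c\sigma_s^2/\varepsilon^2$, so $N/k\le1/16$ for small $c$. Take $n=1$, $\ell_1=1$, $\mathcal C=\{1\}$, $\mu=L$, $t=1$ and $w=\max\{1,L/\delta\}$. Condition (4) is vacuous, conditions (10) and (11) hold, and Lemma 6(a) gives (12).

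**Case 4: repeated corrections.** Put $n_1=\delta\Delta/(50C_0\varepsilon^2)$. By (14), $N/k\le n_1/32$ for small $c$. If $n_1<1$, then $N/k\le1/16$ and the instance of Case 3 applies. Otherwise take $\mu=\delta/2$, $w=1$, $n=\lfloor n_1\rfloor$ and $t=1$, with all links cut. Conditions (10) and (11) hold, and Lemma 6(a) gives (12).

**Case 5: communication.** Take $\mu=L$, $t=1$ and $w=\lceil8L/\delta\rceil$, so that $4\le w\le10L/\delta$. Use the layout of Lemma 6(c) with $n=w\lfloor n_0/(2w)\rfloor$. Then $\Lambda\le2n\le n_0$, and (11) holds. For small $c$,

$$
\frac{n_0}{2w}\ge\frac{\delta\Delta}{500C_0\varepsilon^2}\ge\frac R{500C_0c}\ge4R .
$$

Hence $n\ge n_0/4$ and $Rw\le n/4$. Since also $n/w\le n/4$, Lemma 6(c) gives (12).

This proves Theorem 2.

**The sharp residual.** Use the instance of Case 1 with $\varepsilon=b$ and $t=\kappa/b$. The hypothesis of Theorem 3 is $\varepsilon^2\le cA$, and (11) holds because $\delta=2L$. Since $n\ge L\Delta/(50C_0b^2)$, the first inequality in (13) gives the lower bound once $c\le1/(400C_0)$. The upper bound is Theorem 1(a). ∎

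### B.4 Proof of Lemma 3

(i) Distinct vertices are at distance at least 1, so the open balls of radius $1/2$ that carry the terms of $D$ are disjoint. By (4), the centers of the terms of $H$ are at distance at least $w$ from each other. Their open balls of radius $w/2$ are therefore disjoint as well. It follows that $\|\nabla D\|\le2$ and $\|\nabla H\|\le1$, and that the Hessians of $D$ and $H$ are $O(1)$ and $O(1/w)$. The same argument applies to any subset of the terms.

The gradient $\nabla\vartheta$ has norm at most $\alpha$ and is $\alpha$-Lipschitz. The map $x\mapsto(s_j-\vartheta)_j$ is 2-Lipschitz, so $x\mapsto(\psi_j(s_j-\vartheta))_j$ is 4-Lipschitz. The product $\big(\sum_j\psi_j(s_j-\vartheta)\big)\nabla\vartheta$ has Lipschitz constant at most $(4\sqrt n+\Lambda)\alpha\le1$. By (6), $\Gamma$ is 6-smooth, and (i) follows.

(ii) Let $\Gamma_0(x)=\frac12\|x\|^2-\sum_j\Psi_j(s_j)$. We have $\Gamma\ge\Gamma_0$ and $\Gamma(0)=0$. By (5), $s^2/2-\Psi_j(s)\ge-\ell_j/2$, so $\Gamma_0\ge-\Lambda/2$. Also $\Gamma_0(x)\ge\frac12\|x\|^2-\Lambda\|x\|$. Since $D+H$ is 3-Lipschitz,

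$$
F(x)-F(0)\ge32\,\Gamma_0(x)-3\|x\| .
$$

The right side is at least $-25\Lambda$ when $\|x\|\le3\Lambda$, and is nonnegative otherwise.

(iii) If $\|x\|>3\Lambda$, then (6) gives $\|\nabla\Gamma\|\ge\|x\|-(1+\alpha)\Lambda\ge1$. Hence $\|\nabla F\|\ge29$.

Now let $\|x\|\le3\Lambda$. Then $\vartheta\le4\alpha\Lambda$, and

$$
32\,\|\nabla\Gamma-\nabla\Gamma_0\|\le32\,(2\vartheta\sqrt n+\alpha\Lambda)\le288\,\alpha\Lambda^2\le\gamma .
$$

Let $x_\perp$ be the component of $x$ orthogonal to all the $u_j$. By (5),

$$
\|\nabla\Gamma_0(x)\|^2=\|x_\perp\|^2+\sum_j(s_j-\psi_j(s_j))^2\ge\min\{\operatorname{dist}(x,V)^2,\tfrac14\}.
$$

If $\operatorname{dist}(x,V)>1/8$, we obtain $\|\nabla F\|\ge4-\gamma-3=1-\gamma$.

Otherwise, $\|x-v\|\le1/8$ for some vertex $v\ne v_n$. Put $j=j(v)$. Then $|s_j|\le1/8$, so $\langle\nabla\Gamma_0,u_j\rangle\le0$ by (5). There are two possibilities.

- If $v\in V^\circ$, then $\nabla D(x)=2u_j$ and $\|\nabla H(x)\|\le1$.
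- If $v=v_{j-1}$ with $j\in\mathcal C$, then $\nabla D(x)=0$ and $\nabla H(x)=u_j$.

In both cases $\langle\nabla D+\nabla H,u_j\rangle\ge1$. Hence $\langle\nabla F,u_j\rangle\le\gamma-1$.

(iv) At most one term of $D$ and one term of $H$ are active at any point. For a short link, (6) and (7) bound the contributions of $32\Gamma$, $D$ and $H$ to $|a_j|$ by $32$, $16$ and $8$, respectively. ∎

### B.5 Proof of Lemma 4

Complete $U$ to a Haar-distributed orthogonal matrix $O$. Each request reveals the image of one vector under $O$. For each probe $x$, we condition on the whole preimage $O^\top x$, which determines the answer.

Let $W$ be the span of the probes and columns seen so far. Conditionally on the history, $O^\top$ is known on $W$, and it is a uniformly random isometry from $W^\perp$ onto $(O^\top W)^\perp$. This follows by induction: a uniform isometry, conditioned on the image or preimage of one fixed vector, is uniform between the remaining orthogonal complements.

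For the $t$-th probe, let $e_t$ be its normalized component orthogonal to the current $W$, or $0$ if that component vanishes. The nonzero $e_t$ are orthonormal. For each of them, $O^\top e_t$ is conditionally uniform on the unit sphere of a subspace of dimension at least $d-nm-Q$. Therefore

$$
\mathbb E\|U^\top e_t\|^2\le\frac{nm}{d-nm-Q}.
$$

By Markov's inequality, $\sum_t\|U^\top e_t\|^2\le\alpha^2/4$ with the stated probability. Assume this event.

Each probe can be written as $x=y+z$, where $y$ lies in the span of the $e_t$ and $z$ lies in the span of the columns already requested. By Cauchy–Schwarz, $\|U^\top y\|\le\frac\alpha2\|y\|$. Since $z$ is in the range of $U$,

$$
\|x\|\ge\operatorname{dist}(y,\operatorname{range}U)\ge\|y\|/2 .
$$

Thus $\|U_{\rm hid}^\top x\|=\|U_{\rm hid}^\top y\|\le\alpha\|x\|$. ∎

### B.6 Proof of Lemma 5

Fix the oracle seeds and the randomness of the algorithm, which are independent of $U$. Each oracle answer is a combination of $x$ and the columns of $U$. Its coefficients are determined by $\|x\|$, $U^\top x$ and the seed. Define the *truncated run* by deleting from each answer the terms whose columns are hidden in the caller's updated state.

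**Hidden columns stay nearly orthogonal to the queries.** Fix a round $r$ and a machine $p$. Consider all phases of the truncated run before the local phase of round $r$, followed by the calls of machine $p$ in that phase. A procedure as in Lemma 4 can simulate this sequence. It probes each query point and requests columns as they become open. At each call of $p$ in round $r$, the columns requested so far are exactly those open in the state of $p$.

One further procedure simulates the whole truncated run and then probes its output. This covers the server calls and the output.

Apply Lemma 4 to these $PR+1$ procedures with $Q=N+PT+1$. For $d$ large enough, with probability at least $1-\gamma$, every query and the output of the truncated run satisfy (9) for the columns hidden in the current state. Assume this event.

**Nothing is deleted.** Consider such a point $x$ at a state $(q,E)$ with $q<n$. If block $j$ is entirely hidden, then $s_j\le\alpha\|x\|\le\vartheta(x)$, so

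$$
\psi_j(s_j-\vartheta(x))=0. \tag{15}
$$

We also claim that

$$
\|x-v\|>\ell_j/2\quad\text{whenever the vertex $v$ uses a link }j\ge q+1. \tag{16}
$$

More than half of block $j$ is hidden, so $\|U_{\rm hid}^\top v\|\ge\ell_j/\sqrt2$. If (16) failed, we would have $\|x\|\le2\Lambda$. Then (9) would give $\|x-v\|\ge\ell_j/\sqrt2-2\alpha\Lambda>\ell_j/2$, a contradiction.

By (16), an active term of $D$ is centered at a vertex $v$ that uses only links up to $q$. Then $j(v)\le q+1$, with equality only for $v=v_q$. By (4) and (16), an active term of $H$ has index $j\le q+1$. Together with (15), this gives $a_j=0$ for all $j\ge q+2$, for both $F$ and $G$.

It remains to examine the term of index $q+1$.

- If link $q+1$ is long, the call opens its block.
- For a server call at a short link, either $Z=0$ and the term is absent from the answer, or $Z=1$ and the block is opened.
- For a local call at a short link that is not cut, the term involves only $U_{q+1,I}$, which is opened.
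- For a local call at a cut link, $E=\emptyset$, so (15) holds for $j=q+1$. Also $v_q\notin V^\circ$. Hence $a_{q+1}=0$ for $G$.

No nonzero term is deleted in any of these cases. When $q=n$, there are no hidden columns. By induction over the calls, the true run equals the truncated run.

Finally, if the last level is below $n$, then (16) gives $\|\hat x-v_n\|>1/2$. Lemma 3(iii) completes the proof. ∎

### B.7 Proof of Lemma 6

(a) Only a server call with $Z=1$ changes the state.

(b) Put $\pi=q+2|E|/m$. Server calls increase $\pi$ by at most $Y$ in total. A local call increases the caller's $\pi$ by at most $2/m$, because an advance triggered by $|E|\ge m/2$ does not increase $\pi$.

Consider the local phase of round $r$. Let $p^*$ be a machine that ends at the top level $q^*$, with potential $\pi^*$. Then $\pi^*\le\pi_{\rm old}+2K_r/m$. After the merge,

$$
\pi_{\rm new}\le q^*+1\le\pi_{\rm old}+2K_r/m+1 .
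$$

Moreover, every element of the merged set that is missing from the set of $p^*$ was added by another machine during this phase. Hence

$$
\pi_{\rm new}\le\pi^*+2(P-1)K_r/m\le\pi_{\rm old}+2PK_r/m .
$$

Summing each of the two bounds over the rounds proves (b).

(c) Server calls advance at most $Y$ times at short links and at most $n/w$ times at long links. A local phase, including its merge, cannot pass a cut link. It therefore increases $q$ by less than $w$. ∎

## C Proof of Theorem 4

### C.1 Upper bound

Since $\mathcal L=\frac1P\sum_p\mathcal L_p$, the average of one call from each machine is a valid server call with $\sigma_s^2=\sigma_{\rm var}^2/P$. Each server phase of Algorithm 1 queries a single point, so the machines can simulate it in one round.

Use the budgets $R'=\lfloor R/2\rfloor$ and $T'=N'=\lfloor T/2\rfloor$. The simulation then takes at most $R$ rounds and $T$ calls per machine. Denote the corresponding rate terms by $\mathsf{Loc}'$ and $\mathsf{Cor}'$, and note that $\mathsf{Loc}'\asymp\mathsf{Loc}$.

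The output $0$ has error at most $2L\Delta$, so we may assume $\mathsf{Loc}'<L\Delta$. Put $\omega=\sqrt{L\Delta\sigma_s^2/N'}$. Then $\omega\le\mathsf{Loc}'$, and $\sigma_s^2/N'=\omega^2/(L\Delta)\le\omega$. Since $N'\ge R'$ and $\delta\le2L$, we get $\mathsf{Cor}'\lesssim\delta\Delta/R+\mathsf{Loc}$. Parts (a) and (b) of Theorem 1 now give the upper bound.

### C.2 Lower bound

The instance in Case 2 of Section B.3 has $\mathcal L_p=\mathcal L$ and unbiased local calls. It gives a lower bound of order $\min\{L\Delta,\mathsf{Loc}\}$. It remains to prove a lower bound of order $\min\{\kappa^2,\delta\Delta/R\}$, and we may assume $\kappa>0$.

Take $n=R+1$, $m=w=1$ and $\gamma=1/2$, with all links cut. Write $H=H_1+H_2$, where $H_1$ contains the odd links and $H_2$ contains the even links. Divide the machines into groups of sizes $P_1=\lceil P/2\rceil$ and $P_2=\lfloor P/2\rfloor$. A machine $p$ in group $i$ *owns* the links of $H_i$ and receives exact gradients of

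$$
F_p=G-(P/P_i)H_i .
$$

The average of the $F_p$ is $F$. Since $P/P_i\le3$, Lemma 3(i) shows that $F_p$ and $F_p-F$ are $4C_0$-smooth, and that $\|\nabla F_p-\nabla F\|\le4$.

Scale $F$ and the $F_p$ as in Section B.3, with $\mu=\delta/8$ and $\varepsilon^2=c\min\{\kappa^2,\delta\Delta/R\}$. For small $c$, we have $4\varepsilon\le\kappa$ and (10) holds. Also $4\mu\le\min\{L,\delta\}$, so Assumption 1 is satisfied.

Change the state rule so that a local call advances exactly when the caller owns link $q+1$. The proof of Lemma 5 still applies. Indeed, (15) and (16) give $a_j=0$ for all $j\ge q+2$. If the caller owns link $q+1$, its block is opened. If not, $F_p$ has no bump centered at $v_q$, and so $a_{q+1}=0$.

No machine owns two consecutive links, and the sets $E$ stay empty. Each round therefore increases $q$ by at most one, so the final level is at most $R<n$. With probability at least $1/2$, the output has gradient norm at least $\varepsilon/2$. The error is thus at least $\varepsilon^2/8$. ∎
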